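# An Optimal Margin Distribution Guarantee for Boosting Algorithms via the Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin theory attributes the success of boosting to the whole distribution of the training margins. Wang et al. (2011) measured the quality of this distribution by the Equilibrium margin (Emargin), and left open how far it can be improved efficiently. We determine the worst-case answer for every margin distribution and every continuous quasi-concave objective. These objectives include the Emargin bound and all continuous margin cost functions, convex or not. We give a formula for the best value that a polynomial-time algorithm can guarantee when some voting classifier has margin distribution $\mu$. Convex boosting followed by a resampling of the votes attains this value. Improving on it by any constant is NP-hard, even for two-level decision trees, which have an exact polynomial-time weak learner. With a black-box weak learner it takes exponentially many calls. As a consequence, when margins are small, the $k$-th smallest margin can essentially be raised to the average of the $2k$ smallest margins of the best classifier, and no further. We also show that the optimal approximation ratio for the Emargin bound is $\Theta(\Lambda^{-1/3})$, where $\Lambda$ is its complexity term.

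## 1. Introduction

AdaBoost (Freund and Schapire, 1997) often keeps improving long after it fits the training data. Schapire et al. (1998) explained this by bounding the generalization error in terms of the margin distribution. The minimum margin turned out to be a poor summary of that distribution (Breiman, 1999; Grove and Schuurmans, 1998). Wang et al. (2011) therefore introduced the Emargin, which balances a margin level against the fraction of examples below it. Gao and Zhou (2013) gave a related bound for the $k$-th margin, and Larsen and Schalburg (2025) obtained an asymptotically tight bound of this type.

These results suggest optimizing the margin distribution directly. Some objectives lead to convex programs, for example the average of the $k$ smallest margins (Demiriz et al., 2002; Shalev-Shwartz and Singer, 2010) or a combination of the mean and the variance (Shen and Li, 2010). The quantities that appear in the bounds do not. This motivated non-convex boosters (Mason et al., 2000; Freund, 2001; Zhai et al., 2013), which are not guaranteed to find a global optimum. Wang et al. (2011) expected direct optimization of the Emargin to be difficult. They proposed a linear program for improving a given classifier, found that it rarely improves AdaBoost, and asked for a suitable relaxation.

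Several limitations are known. Convex potential boosters fail under random label noise (Long and Servedio, 2010). Among convex losses, the hinge loss gives essentially the best error guarantee (Ben-David et al., 2012). These results leave open that a non-convex method does better. Hardness results apply to all algorithms, but they concern the number of errors of a halfspace (Ben-David and Simon, 2000; Feldman et al., 2012). For Euclidean margin $\theta$, Diakonikolas et al. (2019) ruled out the approximation ratio $(1/\theta)^{1/\mathrm{polyloglog}(1/\theta)}$ unless NP = RP. For the $\ell_1$ normalization used in boosting, Diakonikolas et al. (2020) proved a running time lower bound for ratios below 2, conditional on the Gap Exponential Time Hypothesis.

In this paper we find the exact limit of margin distribution optimization. Suppose some voting classifier has margin distribution $\mu$. A convex booster can find a classifier whose margins are a *contraction* of $\mu$, that is, the margins of $\mu$ after some averaging. It can then shift weight to base classifiers drawn from its own vote. We prove that in the worst case no efficient algorithm can do more than this. The main lower bound assumes only P ≠ NP, holds for margins of any size, and applies when the weak learner is exact and efficient.

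Our main reduction uses the multi-prover structure of Feige (1998). Barman et al. (2021) combined that structure with convex order arguments for coverage problems. The form of the conclusion, one relaxation and rounding scheme that is optimal for a whole family of objectives, follows Raghavendra (2008). Drawing base classifiers from a vote is the proof device of Schapire et al. (1998), used here as part of the algorithm. Other borrowed tools are credited where they appear.

Section 2 gives the background and Section 3 the main results. Section 4 works out the formula in three cases, and Section 5 treats decision stumps. The proofs are in Section 6, and Section 7 concludes.

## 2. Background

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be a training set, possibly with repetitions, with $y_i\in\{-1,+1\}$. Let $\mathcal H$ be a set of $\pm1$-valued base classifiers. We assume that $h\in\mathcal H$ implies $-h\in\mathcal H$. The set $C(\mathcal H)$ of voting classifiers is the convex hull of $\mathcal H$, so it consists of all $\sum_j\alpha_jh_j$ with $\sum_j|\alpha_j|\le1$.

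The margin vector of $f$ is $m(f)=(y_if(x_i))_{i\le n}$. Its *margin distribution* $\mu_f$ is the empirical distribution of these numbers. A *weak learner* receives real weights $d_1,\dots,d_n$ and returns an $h\in\mathcal H$ that maximizes $\sum_id_iy_ih(x_i)$. A negative weight amounts to a flipped label.

Let $\mathcal P$ be the set of probability distributions on $[-1,1]$. We use the Wasserstein distance $W(\mu,\mu')$, the minimum of $E|X-X'|$ over couplings of $X\sim\mu$ and $X'\sim\mu'$. It makes $\mathcal P$ compact. We call $\mu$ *rational* if it has finitely many atoms, with rational positions and masses. Rational distributions are dense in $\mathcal P$.

Let $D(q\|p)$ be the Bernoulli relative entropy. Let $D^{-1}(q,u)$ be the $p\ge q$ with $D(q\|p)=u$, and put $D^{-1}(1,u)=1$. Define

$$\mathcal E_\Lambda(\mu)=\inf_{0<\theta\le1}D^{-1}\Big(\mu([-1,\theta)),\ \frac{\Lambda}{\theta^2}\Big).$$

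The Emargin bound (Wang et al., 2011, Theorem 3) is $\mathcal E_\Lambda(\mu_f)$ with

$$\Lambda=\frac8n\log\Big(\frac{2n^2}{\log|\mathcal H|}\Big)\log(2|\mathcal H|),\tag{1}$$

up to terms that vanish as $n,|\mathcal H|\to\infty$ with $\Lambda$ and the confidence level fixed.

The linear program of Wang et al. (2011, Eq. 29) compares two classifiers example by example. We use a comparison that depends only on the two distributions. We say that $\nu$ is a *contraction* of $\mu$, written $\nu\preceq\mu$, if there are $B\sim\nu$ and $M\sim\mu$ with $E[M\mid B]=B$. Equivalently, $\int\psi\,d\nu\le\int\psi\,d\mu$ for every continuous convex $\psi$ (Strassen, 1965). This relation is the convex order.

For $0<r\le1$, let $A_\mu(r)$ be the average of the lowest $r$-fraction of $\mu$. Then (Rockafellar and Uryasev, 2000)

$$A_\mu(r)=\max_\tau\Big\{\tau-\frac1r\int(\tau-m)_+\,d\mu(m)\Big\}.\tag{2}$$

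In particular, $\nu\preceq\mu$ implies $A_\nu(r)\ge A_\mu(r)$.

Our reductions start from Label Cover. An instance is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies the edge $(u,v)$ if $\pi_{uv}(\ell(u))=\ell(v)$.

**Theorem 1** *(Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998) For every $\delta>0$ there is a polynomial-time map from Boolean formulas to biregular Label Cover instances, with degrees and alphabet sizes depending only on $\delta$, with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\delta$-fraction of the edges.*

## 3. The Efficient Value

We first specify the objectives. Smaller values are better.

**Definition 2** *A* margin objective *is a continuous function $\Phi:\mathcal P\to\mathbb R$ that is quasi-concave:*
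$$\Phi(p\mu+(1-p)\mu')\ge\min\{\Phi(\mu),\Phi(\mu')\},\qquad 0\le p\le1.$$
*We write $\omega_\Phi$ for its modulus of continuity.*

Quasi-concavity says that tossing a coin between two classifiers cannot beat both of them. It imposes no convexity in the weights of the classifier. Examples include $\int\phi\,d\mu$ for any continuous cost $\phi$, and the variance minus a multiple of the mean.

Margin bounds are examples too. Let $\Psi\le1$ be continuous on $[0,1]^2$ and nondecreasing in its first argument, with $\Psi(\cdot,0)=1$. Then $\inf_\theta\Psi(\mu([-1,\theta)),\theta)$ is an infimum of quasi-concave functions. It is continuous because $W(\mu,\mu')\le\eta^2$ implies $\mu'([-1,\theta-\eta))\le\mu([-1,\theta))+\eta$. This covers $\mathcal E_\Lambda$.

**Definition 3** *Let $t=(t_0,t_1,\dots,t_N)$ be a real vector of any finite length with $\sum_j|t_j|\le1$. Let $B\sim\nu$ and, given $B$, let $Z_1,\dots,Z_N$ be independent $\pm1$ variables with mean $B$. The* resampling *$R_t\nu$ is the distribution of*
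$$t_0B+\sum_{j=1}^Nt_jZ_j.$$
*The* **efficient value** *of $\mu$ for the objective $\Phi$ is*
$$\Phi^\sharp(\mu)=\sup_{\nu\preceq\mu}\ \inf_t\ \Phi(R_t\nu).\tag{3}$$

Formula (3) describes a game. An adversary averages the margins, and then the algorithm resamples the votes.

Algorithm 1 attains this value. It splits $\{1,\dots,n\}$ into at most $N$ consecutive blocks, each of size at most $\lceil n/N\rceil$. A *template* is a nondecreasing vector that is constant on each block and has entries in $\{-1,-1+2/N,\dots,1\}$. There are at most $4^N$ templates.

> **Input:** $\mathcal S$, a weak learner, $\eta\in(0,1]$. Put $N=\lceil64/\eta^2\rceil$.
>
> **for** each template $a$ **do**
>
> 1. Set $g=0$ and $z=a$.
> 2. For $j=0,\dots,N-1$:
>    - Call the weak learner with weights $d=z-m(g)$ to obtain $h$.
>    - Let $a'$ be the rearrangement of $a$ that minimizes $\sum_id_ia'_i$.
>    - With $\gamma=2/(j+2)$, set $g\leftarrow(1-\gamma)g+\gamma h$ and $z\leftarrow(1-\gamma)z+\gamma a'$.
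> 3. Add to the list $\mathcal L$ every classifier $t_0g+\sum_{j=1}^Nt_jh_j$ in which each $h_j$ was returned in Step 2, the $t_j$ are multiples of $N^{-2}$, and $\sum_{j\ge0}|t_j|\le1$.
>
> **Output:** $\mathcal L$.
>
> **Algorithm 1:** Convex boosting followed by resampling.

**Theorem 4** *For fixed $\eta$, Algorithm 1 makes $O(1)$ calls to the weak learner and $O(n\log n)$ further operations. For every margin objective $\Phi$,*
$$\min_{g\in\mathcal L}\Phi(\mu_g)\le\inf_{f\in C(\mathcal H)}\Phi^\sharp(\mu_f)+\omega_\Phi(3\eta).$$

The list does not depend on $\Phi$, which is needed only for the final selection.

Our main result is that this guarantee cannot be improved for any $\Phi$ or $\mu$. Consider data with categorical and $\pm1$-valued attributes. A *two-level tree* branches on one categorical attribute. In each branch it outputs a constant, a binary attribute, or the negation of a binary attribute. As for the similar trees of Auer et al. (1995), there is an exact polynomial-time weak learner: try each root and optimize each branch separately.

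**Theorem 5** *Let $\mathcal H$ be the class of two-level trees. Let $\mu$ be rational, $\nu\preceq\mu$ and $\eta>0$. There is a polynomial-time map from Boolean formulas to training sets such that:*

1. *If the formula is satisfiable, some $f\in C(\mathcal H)$ has $\mu_f=\mu$.*
2. *Otherwise, for every $f\in C(\mathcal H)$, $\mu_f$ is within distance $\eta$ of a mixture of resamplings of $\nu$.*

*Consequently, fix a margin objective $\Phi$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds $g\in C(\mathcal H)$ with*
$$\Phi(\mu_g)\le\Phi^\sharp(\mu)-\varepsilon$$
*on every training set on which some voting classifier has margin distribution $\mu$.*

For boosting algorithms in the usual sense, no complexity assumption is needed. Call an algorithm *black-box* if it sees $\mathcal H$ only through the training predictions of the classifiers returned by the weak learner, and outputs a vote of these classifiers and their negations.

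**Theorem 6** *For every margin objective $\Phi$, rational $\mu$ and $\varepsilon>0$, there is $c>0$ such that the following holds for infinitely many $n$. For every randomized black-box algorithm making at most $2^{cn}$ calls, there is an instance with $n$ examples on which some $f$ has $\mu_f=\mu$, while the output $g$ satisfies $\Phi(\mu_g)\ge\Phi^\sharp(\mu)-\varepsilon$ with probability at least $0.99$.*

## 4. Explanation of the Efficient Value

We now work out (3) in three cases. The first is an arbitrary cost function. Put $\phi_t(b)=E[\phi(t_0b+\sum_jt_jZ_j)]$, where the $Z_j$ are independent signs with mean $b$.

**Corollary 7** *Let $\Phi(\mu)=\int\phi\,d\mu$ with $\phi$ continuous, and let $\mathcal K$ be the convex hull of the functions $\phi_t$. Then*
$$\Phi^\sharp(\mu)=\inf\Big\{\int\psi\,d\mu:\ \psi\text{ is continuous and convex, and }\psi\ge\chi\text{ for some }\chi\in\mathcal K\Big\}.$$

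Thus the optimal guarantee for any non-convex cost comes from minimizing a convex surrogate $\psi$ and then resampling. The surrogate need not lie above $\phi$. It need only lie above a resampled version of $\phi$.

The second case is the $k$-th smallest margin, with $k=qn$.

**Corollary 8** *Let $\mu$ be rational, $0<q\le1/2$ and $b=A_\mu(2q)>0$. Let $s$ be the largest value in the lowest $2q$-fraction of $\mu$. Consider training sets on which some voting classifier has margin distribution $\mu$, and let $\varepsilon>0$.*

1. *If $\rho<b/(1+s)$, Algorithm 1 with small enough $\eta$ finds $g$ with $P_{\mathcal S}(yg(x)\le\rho)\le q+\varepsilon$.*
2. *There is $b_0>0$, depending only on $\varepsilon$, such that if $b\le b_0$ and $\rho>b$, then finding $g$ with $P_{\mathcal S}(yg(x)\le\rho)\le(1-\varepsilon)q$ is NP-hard for two-level trees.*

So for small margins, the attainable $k$-th margin is the average of the $2k$ smallest margins. The contraction step alone guarantees only the average of the $k$ smallest. The factor 2 comes from a random threshold, as in Kalai et al. (2008).

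The third case is the Emargin bound. For $0<\Lambda\le1$, let $r_\Lambda(\mu)$ be the largest $r\in(0,1]$ with
$$r\cdot\max\{A_\mu(r),0\}^2\le\Lambda.$$

**Corollary 9** *If $\mu$ has nonnegative mean, then*
$$\tfrac1{12}\,r_\Lambda(\mu)\le\mathcal E_\Lambda^\sharp(\mu)\le8\,r_\Lambda(\mu).$$
*For fixed $\Lambda$, Algorithm 1 approximates $\inf_f\mathcal E_\Lambda(\mu_f)$ within a factor $49\Lambda^{-1/3}$. For two-level trees and every fixed $\Lambda\le10^{-4}$, it is NP-hard to distinguish $\inf_f\mathcal E_\Lambda(\mu_f)\le8\Lambda^{1/3}$ from $\inf_f\mathcal E_\Lambda(\mu_f)\ge0.49$.*

The Emargin balances a fraction $q$ against $\Lambda/\theta^2$, where $\theta$ is the $q$-quantile of the margins. Corollary 9 says that efficient algorithms reach the same equilibrium with the quantile replaced by the average below it.

The hardness persists when $\Lambda$ is tied to the data by (1). The instances of Theorem 5 have $\log|\mathcal H|=\Theta(n\log n)$. Repeating all examples equally often leaves every margin distribution unchanged, and brings (1) to any fixed value up to a factor $1+o(1)$.

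## 5. Decision Stumps

The open problem of Wang et al. (2011) concerns reweighting an explicit list of base classifiers. Treating their predictions as binary attributes, this is voting over decision stumps. For stumps, exhaustive search over averages of $O(\eta^{-2})$ classifiers optimizes any fixed objective in polynomial time. Hardness can therefore arise only when the margins shrink as the input grows. We show that the same kind of threshold then appears.

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. For a scale $\sigma>0$, let $\mu_g^\sigma$ be the distribution of $\mathrm{clip}(yg(x)/\sigma)$ on $\mathcal S$. At small scales, resampling reduces to rescaling and adding symmetric noise. Accordingly, with $B\sim\nu$ and an independent fair sign $\xi$, put

$$\Phi^0(\mu)=\sup_{\nu\preceq\mu}\ \inf_{|\lambda|\le1,\ 0\le z\le2}\Phi\big(\text{law of }\mathrm{clip}(\lambda B+z\xi)\big).\tag{4}$$

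**Theorem 10** *Let $\Phi$ be a margin objective, $\mu$ rational and $\varepsilon>0$, and let $\sigma_0>0$ be a sufficiently small constant. Consider inputs consisting of a training set with binary attributes and an integer $1/\sigma\ge1/\sigma_0$ in unary, such that $yf(x)/\sigma$ has distribution $\mu$ on $\mathcal S$ for some vote $f$ of stumps.*

1. *A polynomial-time algorithm finds a vote $g$ of stumps with $\Phi(\mu_g^\sigma)\le\Phi^0(\mu)+\varepsilon$.*
2. *Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds one with $\Phi(\mu_g^\sigma)\le\Phi^0(\mu)-\varepsilon$.*

## 6. Proofs

We use three elementary facts.

**(F1)** $W(R_t\nu,R_t\nu')\le W(\nu,\nu')$. Indeed, generating $Z_j$ and $Z_j'$ from the same uniform variable gives $E|Z_j-Z_j'|=E|B-B'|$.

**(F2)** For every $f\in C(\mathcal H)$ there is an unweighted average $f'$ of $N$ base classifiers with $W(\mu_f,\mu_{f'})\le N^{-1/2}$. Draw them independently according to the weights of $f$. Each margin of $f'$ then has the right mean and variance at most $1/N$.

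**(F3)** The value of $\Phi$ at any mixture is at least its infimum over the components, because the sets $\{\Phi\ge c\}$ are closed and convex.

### 6.1 Proof of Theorem 4

Write $\|z\|^2=\frac1n\sum_iz_i^2$, with the corresponding inner product. Fix $f\in C(\mathcal H)$, and let $m^*$ be its sorted margin vector.

Replace each entry of $m^*$ by the smallest entry of its block, and round down to the grid. This gives a template $a$. If $n\le N$, the first operation changes nothing. Otherwise each block holds at most a $2/N$-fraction of the entries, and the ranges of the blocks sum to at most 2. The mean absolute error is thus at most $4/N+2/N$. Every error is at most 2, so

$$\|a-m^*\|^2\le12/N\le\eta^2.\tag{5}$$

Consider the run with this template. Let $\Pi$ be the convex hull of the rearrangements of $a$, and let
$$\mathcal Q=\{m(g)-z:\ g\in C(\mathcal H),\ z\in\Pi\}\subseteq[-2,2]^n.$$
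By (5), $F^*=\min_{p\in\mathcal Q}\|p\|^2\le\eta^2$.

Step 2 is the method of Frank and Wolfe (1956) for this minimization. At the current point $p=m(g)-z$, it chooses $p'\in\mathcal Q$ minimizing $\langle p,p'\rangle$. By convexity, $2\langle p,p'-p\rangle\le F^*-\|p\|^2$, so
$$\|p+\gamma(p'-p)\|^2-F^*\le(1-\gamma)(\|p\|^2-F^*)+16\gamma^2.$$
By induction, the excess after $j\ge1$ steps is at most $64/(j+2)$. At the end, $\|m(g)-z\|\le\sqrt2\,\eta$.

Write $z=Pa$ with $P$ doubly stochastic, and let $\nu$ be the empirical distribution of $Pm^*$. Jensen's inequality gives $\nu\preceq\mu_f$ and $\|Pa-Pm^*\|\le\eta$. Hence

$$W(\mu_g,\nu)\le(1+\sqrt2)\eta.\tag{6}$$

Now take any $t$. Keep the $N$ coefficients among $t_1,t_2,\dots$ that are largest in absolute value. The squares of the others sum to at most $1/N$. Replacing their $Z_j$ by $B$, that is, adding them to $t_0$, therefore costs at most $N^{-1/2}$ in $W$. Rounding all coefficients toward zero to multiples of $N^{-2}$ costs at most $2/N$. By (F1) and (6), the resulting vector $t'$ satisfies $W(R_{t'}\mu_g,R_t\nu)\le3\eta$.

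Draw $h_1,\dots,h_N$ independently according to the weights of $g$. On each example, the $yh_j(x)$ are independent signs with mean $yg(x)$. So the margin distributions of the classifiers $t_0'g+\sum_jt_j'h_j\in\mathcal L$ average to exactly $R_{t'}\mu_g$. By (F3),
$$\min_{g'\in\mathcal L}\Phi(\mu_{g'})\le\Phi(R_{t'}\mu_g)\le\Phi(R_t\nu)+\omega_\Phi(3\eta).$$
Take the infimum over $t$ and use $\nu\preceq\mu_f$. The operation count is clear, since $a'$ is found by sorting. ■

### 6.2 Proof of Theorem 5

**Lemma 11** *Let $\mu$ be rational and $\nu\preceq\mu$. There are finitely supported pairs $(B,M)$, with rational values and probabilities, such that $M\sim\mu$, $E[M\mid B]=B$, and the law of $B$ is arbitrarily close to $\nu$.*

**Proof of Lemma 11.** Take $B_0\sim\nu$ and $M\sim\mu$ with $E[M\mid B_0]=B_0$. Partition $[-1,1]$ into short intervals, and let $I$ be the interval containing $B_0$. Then $E[M\mid I]=E[B_0\mid I]$ is close to $B_0$. Perturb the finite joint table of $(I,M)$ to a rational table with the same $M$-marginal, and put $B=E[M\mid I]$. ■

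**Proof of Theorem 5.** By (F1) we may assume that $\nu$ is the law of $B$ for such a pair. Choose a positive integer $k$ such that $k(1+m)/2$ is an integer for every atom $m$ of $\mu$. Choose integers $N$ and $K$, and then $\delta>0$, so that

$$N^{-1/2}+2(N/K+N^2\delta)\le\eta.\tag{7}$$

Apply Theorem 1 with this $\delta$.

*The training set.* Generate an example as follows.

1. Choose $v\in V$ uniformly, independent uniform neighbors $u_1,\dots,u_k$ of $v$, and independent uniform tags $d_1,\dots,d_k\in\{1,\dots,K\}$. The categorical attributes are $s_i=(u_i,d_i)$ for $i\le k$. We call $(v,s_1,\dots,s_k)$ the *query*.
2. Independently draw $B$. Given $B$, draw $M_c$ from the conditional law of $M$, independently for each $c\in\Sigma'$.
3. Independently for each $c$, let $(Z_{1,c},\dots,Z_{k,c})$ be a uniformly random sign vector with average $M_c$.
4. Let the label $y$ be an independent fair sign. For $j\le k$, $s\in U\times\{1,\dots,K\}$ and $a\in\Sigma$, define the binary attribute
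$$x_{j,s,a}=\begin{cases}y\,Z_{j,\pi_{u_jv}(a)}&\text{if }s=s_j,\\ +1&\text{otherwise.}\end{cases}$$

For each $v$ there are $O(1)$ outcomes, and their probabilities are rational with a fixed common denominator. Listing them with multiplicities gives a training set of size $\Theta(|V|)$ with exactly this distribution.

*Satisfiable formulas.* Let $\ell$ satisfy every edge. Let $h_i$ branch on attribute $i$ and output $x_{i,s,\ell(u)}$ in the branch $s=(u,d)$. Then $yh_i(x)=Z_{i,\ell(v)}$. The margin of $\frac1k\sum_ih_i$ is therefore $M_{\ell(v)}$, which has law $\mu$.

*Unsatisfiable formulas.* Let $f'$ be an average of $N$ trees. Given the query, each tree outputs a constant or reads one attribute $x_{j,s,a}$. Call the tree *live* if it reads an attribute with $s=s_j$. A live tree has margin $\pm Z_{j,c}$ with $c=\pi_{u_jv}(a)$. Any other tree has margin $\pm y$. All signs and indices are determined by the query.

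Call the query *bad* if one of the following events occurs.

(a) A tree with root $i$ is live and reads an attribute with $j\ne i$. It must then guess the tag $d_j$ from $s_i$. For each tree this has probability at most $1/K$.

(b) Two trees with different roots $i$ and $i'$ read $x_{i,s_i,a}$ and $x_{i',s_{i'},a'}$ respectively, with $\pi_{u_iv}(a)=\pi_{u_{i'}v}(a')$. Fix the tags. The first tree defines a labeling of $U$, completed arbitrarily on constant branches. The second defines a randomized labeling of $V$: choose a random neighbor and project the label read there. Since $(u_i,v)$ is a uniform edge, Theorem 1 bounds the probability by $\delta$ for each pair of trees.

Thus the query is bad with probability at most $N/K+N^2\delta$.

Fix a query that is not bad. Live trees with the same $c$ have the same root, so they use the same variable $Z_{j(c),c}$. Hence
$$yf'(x)=\sum_ct_cZ_{j(c),c}+t'y,\qquad\sum_c|t_c|+|t'|\le1,$$
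with coefficients determined by the query. Given $B$, the variables $Z_{j(c),c}$ for distinct $c$ are independent, and each has mean $E[M_c\mid B]=B$. The label $y$ is an independent fair sign. It can be replaced by a fair sign times one more variable with mean $B$ without changing the joint law. The conditional law of $yf'(x)$ is therefore the average of two resamplings of $\nu$.

It follows that $\mu_{f'}$ is within $2(N/K+N^2\delta)$ of a mixture of resamplings. Together with (F2) and (7), this proves the second assertion.

*The consequence.* Choose $\nu\preceq\mu$ with $\inf_t\Phi(R_t\nu)\ge\Phi^\sharp(\mu)-\varepsilon/4$, and $\eta$ with $\omega_\Phi(\eta)\le\varepsilon/4$. For an unsatisfiable formula, (F3) gives $\Phi(\mu_g)\ge\Phi^\sharp(\mu)-\varepsilon/2$ for every $g$. Since $\mathcal P$ is compact, $\Phi$ can be evaluated within $\varepsilon/8$ from a fixed finite table. Running the supposed algorithm and evaluating its output would therefore decide satisfiability. ■

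### 6.3 Proof of Theorem 6

By Lemma 11 and (F1), choose a rational pair $(B,M)$ such that the law $\nu$ of $B$ satisfies $\inf_t\Phi(R_t\nu)\ge\Phi^\sharp(\mu)-\varepsilon/2$. Choose $k$ as in Section 6.2 and $\eta$ with $\omega_\Phi(3\eta)\le\varepsilon/2$, and put $N=\lceil\eta^{-2}\rceil$. Let $n$ be a large multiple of the denominators of the joint probabilities. Fix $b_1,\dots,b_n$ with empirical distribution $\nu$, and let all labels be $+1$.

Independently for each $i$, draw $M_i$ from the law of $M$ given $B=b_i$. Let $(h_1(x_i),\dots,h_k(x_i))$ be a uniformly random sign vector with average $M_i$. Taken alone, each *planted* classifier $h_j$ has independent values with means $b_i$. Add $T=\lceil2^{2cn}\rceil$ independent *decoys* with this same product law, and close the class under negation. The weak learner breaks ties by independent random priorities attached to the $T+k$ classifiers, and prefers each classifier to its negation.

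We first show that no planted classifier is likely to be returned. Fix the coins of the algorithm, and consider its run when only the decoys and $h_j$ are present. These $T+1$ classifiers are exchangeable, and at most $2^{cn}$ of them are returned. So $\pm h_j$ is returned with probability at most $2^{-cn}$. If $\pm h_j$ is the first planted classifier returned in the real run, the two runs agree up to and including that call. Hence the real run returns a planted classifier with probability at most $k2^{-cn}$.

Next fix an average $f'$ of $N$ signed decoys. Its margins are independent, and their average law is some $R_t\nu$. Writing $W$ as the $L_1$ distance between distribution functions gives $E\,W(\mu_{f'},R_t\nu)\le n^{-1/2}\le\eta$. Changing one margin changes $W$ by at most $2/n$. By McDiarmid's inequality,
$$\Pr\big(W(\mu_{f'},R_t\nu)>2\eta\big)\le e^{-\eta^2n/2}.$$
There are at most $(2T)^N$ such averages, so for small $c$ the union of these events has exponentially small probability. Outside it, (F2) shows that every vote $g$ of decoys has $\Phi(\mu_g)\ge\Phi^\sharp(\mu)-\varepsilon$.

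Finally, condition on the pairs $(b_i,M_i)$ having exactly the law of $(B,M)$ as their empirical distribution. For each value of $B$ this is the most likely of polynomially many count vectors, so the event has probability $n^{-O(1)}$. Both failure probabilities remain $o(1)$, and now $\frac1k\sum_jh_j$ has margin distribution exactly $\mu$. Averaging over instances gives the theorem. ■

### 6.4 Proof of Corollary 7

We have $\Phi(R_t\nu)=\int\phi_t\,d\nu$, and the set of contractions of $\mu$ is compact and convex. The minimax theorem (Sion, 1958) gives
$$\Phi^\sharp(\mu)=\inf_{\chi\in\mathcal K}\ \max_{\nu\preceq\mu}\int\chi\,d\nu.$$
Let $\psi$ range over continuous convex functions. Then $\inf_\psi\int\psi\,d(\mu-\nu)$ is $0$ if $\nu\preceq\mu$ and $-\infty$ otherwise. Applying the minimax theorem again,
$$\max_{\nu\preceq\mu}\int\chi\,d\nu=\max_{\nu\in\mathcal P}\inf_\psi\Big[\int\psi\,d\mu+\int(\chi-\psi)\,d\nu\Big]=\inf_\psi\Big[\int\psi\,d\mu+\max(\chi-\psi)\Big].$$
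Absorbing the constant $\max(\chi-\psi)$ into $\psi$ proves the claim. This last duality is known from Bayesian persuasion (Dworczak and Martini, 2019). ■

### 6.5 Proof of Corollary 8

The following lemma is also used for Theorem 10. Its proof is the critical index argument of Servedio (2007).

**Lemma 12** *For every $\eta\in(0,1/2]$ there is $\zeta>0$ with the following property. For every finite real vector $w$, there are a set $T$ of coordinates and a symmetric random variable $G$ such that, whenever the $Z_j$ are independent signs with means $v_j\in[-\zeta,\zeta]$, the distribution functions of*
$$\sum_jw_jZ_j\qquad\text{and}\qquad\sum_{j\notin T}w_jv_j+G$$
*differ by at most $3\eta$.*

**Proof of Lemma 12.** Order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$, pad with zeros, and put $s_j^2=\sum_{i\ge j}w_i^2$. Choose integers $d,p$ with $(1-\eta^2)^{d/2}\le\eta^2/3$ and $2^{-p}\le\eta$. The set $T$ will have at most $pd$ elements. For $\zeta\le\eta/(pd)$, replacing the $Z_j$ with $j\in T$ by fair signs costs at most $\eta$ in total variation. Let $G_0$ be the resulting sum over $T$, and let $X=\sum_{j\notin T}w_j(Z_j-v_j)$.

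Suppose $|w_j|\le\eta s_j$ for some $j\le pd$. Take $T=\{1,\dots,j-1\}$. If $s_j=0$, take $G=G_0$. Otherwise the terms of $X$ are bounded by $2\eta s_j$, and its variance lies in $[(1-\zeta^2)s_j^2,s_j^2]$. The Berry–Esseen theorem, whose constant is below $0.8$, shows that for small $\zeta$ the distribution function of $X$ is within $2\eta$ of that of $\mathcal N(0,s_j^2)$. Take $G$ to be $G_0$ plus an independent $\mathcal N(0,s_j^2)$ variable.

In the remaining case, $s_{j+1}^2\le(1-\eta^2)s_j^2$ for all $j\le pd$. Hence $s_{j+d}\le\eta|w_j|/3$ whenever $j+d\le pd+1$. Take $T=\{1,\dots,pd\}$ and $G=G_0$. The weights with indices $1,1+d,\dots,1+(p-1)d$ decrease in absolute value by a factor of at least 6 each time. Their $2^p$ signed sums are therefore more than $a=|w_{1+(p-1)d}|$ apart. So $G$ gives probability at most $\eta$ to any interval of length $a$. The standard deviation of $X$ is at most $\eta a/3$, so $\Pr(|X|>a)\le\eta$. Deleting $X$ thus changes the distribution function by at most $2\eta$. ■

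**Proof of Corollary 8.** For the first part, let $\phi$ equal 1 up to $\rho$, equal 0 from $b/(1+s)$ on, and be linear in between. Put $\Phi(\cdot)=\int\phi\,d(\cdot)$. Every $\nu\preceq\mu$ satisfies
$$\int(s-m)_+\,d\nu\le\int(s-m)_+\,d\mu=2q(s-b).$$
If $s=b$, then $\Phi(\nu)=0$. Otherwise let $\Theta$ be uniform on $[-1,1]$ and independent of $B\sim\nu$, and put
$$X=\frac{B+(s-b)\Theta}{1+s-b}.$$
The law of $X$ is a mixture of resamplings of $\nu$, because $\Theta Z_1$ is also uniform and independent of $B$. Moreover,
$$E\phi(X)\le\Pr\big(B+(s-b)\Theta<b\big)\le\frac{E(s-B)_+}{2(s-b)}\le q.$$
So $\Phi^\sharp(\mu)\le q$, and Theorem 4 applies.

For the second part, let $\phi$ equal 1 up to $b$, equal 0 from $\rho$ on, and be linear in between. Let $\nu$ be obtained from $\mu$ by collapsing its lowest $2q$-fraction to the point $b$. Take $b_0=\zeta$ from Lemma 12 with $\eta=\varepsilon/12$, where we may assume $\varepsilon\le1$. For any $t$ we have $t_0b+\sum_{j\notin T}t_jb\le b$, so
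$$\Pr\Big(t_0b+\sum_jt_jZ_j\le b\ \Big|\ B=b\Big)\ge\Pr(G\le0)-3\eta\ge\frac12-\frac\varepsilon4.$$
Hence $\Phi^\sharp(\mu)\ge(1-\varepsilon/2)q$. Since $\Phi(\mu_g)\le P_{\mathcal S}(yg(x)\le\rho)$, Theorem 5 applies. ■

### 6.6 Proof of Corollary 9

We use

$$\max\{q,\tfrac12\min(1,u)\}\le D^{-1}(q,u)\le\max\{2q,8u\}.\tag{8}$$

The lower bound follows from $D^{-1}(q,u)\ge D^{-1}(0,u)=1-e^{-u}$. The upper bound follows from monotonicity and $D^{-1}(p/2,p/8)\le p$ for $0<p<1$ (Wang et al., 2011, Eq. 28).

Put $r=r_\Lambda(\mu)$ and $b=A_\mu(r)$. If $r=1$, the upper bound is trivial. If $r<1$, then $b=\sqrt{\Lambda/r}$ by continuity. Every $\nu\preceq\mu$ has $A_\nu(r)\ge b$, hence $\nu([-1,b))\le r$. Taking $\theta=b$ gives $\mathcal E_\Lambda(\nu)\le D^{-1}(r,r)\le8r$. This part does not use the assumption on the mean.

For the lower bound, that assumption gives $0\le b\le\sqrt{\Lambda/r}$ in both cases. Let $\nu$ collapse the lowest $r$-fraction of $\mu$ to $b$, and fix $t$ and $\theta$.

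If $\theta\le2\sqrt{\Lambda/r}$, then $\Lambda/\theta^2\ge r/4$, and (8) gives at least $r/8$.

Otherwise $b<\theta/2\le1/2$. Given $B=b$, put $Y=\sum_{j\ge1}t_j(Z_j-b)$. Each nonzero summand has kurtosis $(1+3b^2)/(1-b^2)\le3$, so $EY^4\le3(EY^2)^2$. Hölder's inequality gives $E|Y|\ge\sqrt{EY^2/3}$. Cauchy–Schwarz gives $E|Y|/2\le\sqrt{EY^2\Pr(Y<0)}$. Thus $\Pr(Y\le0)\ge1/12$, which also holds if $Y$ is identically zero. When $Y\le0$, the resampled margin is at most $b<\theta$. So $R_t\nu([-1,\theta))\ge r/12$, and (8) completes the lower bound.

For the approximation ratio, take any $\mu$ and $\theta$, and put $e=\max\{\mu([-1,\theta)),\Lambda/\theta^2\}$. By (2), $A_\mu(r')\ge\theta-2e/r'$. If $r'>4e/\theta$, then $A_\mu(r')>\theta/2$ and $r'A_\mu(r')^2>e\theta\ge\Lambda$. Since $1/\theta\le\sqrt{e/\Lambda}$,
$$r_\Lambda(\mu)\le\min\{1,\,4e^{3/2}\Lambda^{-1/2}\}\le3\Lambda^{-1/3}\min\{1,e\}.$$
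With (8), this yields $\mathcal E_\Lambda^\sharp\le48\Lambda^{-1/3}\mathcal E_\Lambda$. The additive error in Theorem 4 can be absorbed because $\mathcal E_\Lambda\ge\Lambda/2$.

For the hardness, take a rational $\theta\in[\Lambda^{1/3},2\Lambda^{1/3}]$. Let $\mu$ have mass $\theta/(1+\theta)$ at $-1$ and the rest at $\theta$. By (8), $\mathcal E_\Lambda(\mu)\le8\Lambda^{1/3}$. The mean of $\mu$ is zero, so the point mass at 0 is a contraction of $\mu$. Every mixture of its resamplings is symmetric, and therefore has $\mathcal E_\Lambda\ge1/2$. Apply Theorem 5 with small $\eta$. ■

### 6.7 Proof of Theorem 10

Let $\eta>0$ be small. The constants in $O(\cdot)$ below are absolute.

*The algorithm.* Run Steps 1 and 2 of Algorithm 1 for $\lceil64/(\eta\sigma)^2\rceil$ iterations, with $a$ the sorted vector for which $a/\sigma$ has distribution $\mu$. Now $F^*=0$ in Section 6.1, so the distribution of $yg(x)/\sigma$ is within $\eta$ of some $\nu\preceq\mu$.

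Fix any stump $h$. Try all classifiers $(1-2\sigma)\lambda g\pm\sigma zh$, with $\lambda\in[-1,1]$ and $z\in[0,2]$ on grids of spacing $\eta$. Averaged over the two signs, the clipped scaled margins have law within $O(\eta+\sigma)$ of that of $\mathrm{clip}(\lambda B+z\xi)$. By (F3), the best candidate satisfies the first assertion.

*The reduction.* By Lemma 11, choose a rational pair $(B,M)$ that nearly attains the supremum in (4). Take a rational $\zeta\le1$ from Lemma 12, and apply Theorem 1 with $\delta=\eta^5/3$. For $w\in\mathbb R^{U\times\Sigma}$, an edge $e=(u,v)$ and $c\in\Sigma'$, put
$$\Gamma_{e,c}(w)=\sum_{a:\,\pi_{uv}(a)=c}w_{u,a}.$$
Let $\Delta_1,\dots,\Delta_J$ be all differences $\Gamma_{e,c}-\Gamma_{e',c}$ in which $e$ and $e'$ share their endpoint in $V$. Choose a polynomially bounded integer $1/\sigma$ with
$$\sigma\le\min\Big\{\sigma_0,\ \frac{\eta\zeta\delta}{4J|U|^2}\Big\}.$$

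To generate an example, draw $B$ and $(M_c)$ as in Section 6.2. Independently draw a uniform edge $e$, a fair label $y$, and variables $\xi_1,\dots,\xi_J$, each uniform on $\lceil1/\eta\rceil$ equally spaced points from $-1$ to $1$. Define the random linear form

$$F(w)=B\sum_{u,a}w_{u,a}+\frac{\zeta}{2J\sigma}\sum_{j=1}^J\xi_j\Delta_j(w)+Y(w),\qquad Y(w)=|U|\sum_c(M_c-B)\,\Gamma_{e,c}(w).\tag{9}$$

Let $\beta_{u,a}$ be the coefficient of $w_{u,a}$ in $\sigma F$. Then $|\beta_{u,a}|\le\sigma+\zeta/2+2\sigma|U|\le\zeta$.

Choose a polynomially bounded $L\ge(\eta\sigma)^{-2}$ such that $L(1+\beta_{u,a})/2$ is always an integer. The attributes are $x_{u,a,l}$ for $l\le L$. Independently for each $(u,a)$, let $(yx_{u,a,l})_{l\le L}$ be a uniformly random sign vector with average $\beta_{u,a}$.

*Satisfiable formulas.* Average the attributes $x_{u,\ell(u),l}$ over $u$ and $l$. The margin is $\sigma F(w)$, where $w_{u,\ell(u)}=1/|U|$ and the other entries vanish. All $\Delta_j(w)$ are zero, so the margin is $\sigma M_{\ell(v)}$, where $v$ is the endpoint of $e$ in $V$.

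*Unsatisfiable formulas.* Fix a vote $f$ of stumps. We simplify the law of $\mathrm{clip}(yf(x)/\sigma)$ in three steps, each costing $O(\eta)$ in $W$.

First, replace each sign vector by independent signs with mean $\beta_{u,a}$. To couple the two, start from independent signs and flip a uniformly chosen smallest set of them that corrects the average. Each coordinate changes by at most $L^{-1/2}\le\eta\sigma$ in expectation, and so does the margin.

Second, apply Lemma 12, conditionally on $\beta$, to the signed weights that $f$ puts on the attributes. The set $T$ and the variable $G$ do not depend on $\beta$. Constant stumps contribute a multiple of the independent fair sign $y$. The scaled margin becomes $F(w)+G_1$, where $G_1$ is symmetric and independent of $F$. Here $w_{u,a}$ is the total weight of the attributes $x_{u,a,l}$ outside $T$, so $\|w\|_1\le1$.

Third, delete $Y=Y(w)$ from (9). There are two cases.

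Suppose $|\Delta_j(w)|\ge\delta/|U|$ for some $j$. Then the coefficient of $\xi_j$ in (9) is at least $2|U|/\eta$ in absolute value. So this term lies in any given interval of length $4|U|$ with probability at most $2\eta$. It is independent of the other terms, and $|Y|\le2|U|$. Deleting $Y$ therefore changes the distribution function by at most $2\eta$.

Suppose instead that $|\Delta_j(w)|<\delta/|U|$ for every $j$. For each $v$, fix an incident edge $e_v$ and let $\ell(v)$ maximize $|\Gamma_{e_v,c}(w)|$ over $c$. Choose $\ell(u)=a$ at random with probability proportional to $|w_{u,a}|$, or arbitrarily if these all vanish. Let $p_e$ be the probability that $e$ is satisfied, and put $\kappa_u=|U|\sum_a|w_{u,a}|$. For a uniform edge $e=(u,v)$ we have $Ep_e\le\delta$ and $E\kappa_u\le1$. Also,
$$|U|\max_c|\Gamma_{e,c}(w)|\le|U|\,|\Gamma_{e,\ell(v)}(w)|+2\delta\le\kappa_up_e+2\delta.$$
The variables $M_c-B$ are centered and uncorrelated, with variance at most 1. Therefore
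$$E[Y^2\mid e]\le|U|^2\sum_c\Gamma_{e,c}(w)^2\le\kappa_u(\kappa_up_e+2\delta).$$
It follows that $E[Y^2;\,\kappa_u\le1/\eta]\le3\delta/\eta^2$. By Markov's inequality, $\Pr(|Y|>\eta)\le\eta+3\delta/\eta^4=2\eta$. So $Y$ can be deleted in this case too.

What remains is $\mathrm{clip}(\lambda B+G_2)$, where $\lambda=\sum w_{u,a}\in[-1,1]$ and $G_2$ is symmetric and independent of $B$. Its law is a mixture of the laws in (4), with $z=\min\{|G_2|,2\}$. By (F3), for small $\eta$ every $f$ has objective value at least $\Phi^0(\mu)-\varepsilon/4$ under the example distribution.

*A finite training set.* For a suitable constant $Q$, generate $B$ from a uniform $i\in\mathbb Z_Q$, and each $M_c$ from $B$ and an independent uniform $j_c\in\mathbb Z_Q$. Form a batch of $Q^2$ examples as follows. Draw $e$, $i$ and $(j_c)$ once. For each $(s,s')\in\mathbb Z_Q^2$, generate an example from $e$, $i+s$ and $(j_c+s')_c$, with the remaining randomness drawn afresh.

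Each member of a batch has the distribution analyzed above. For a satisfiable formula, the margins $\sigma M_{\ell(v)}$ within each batch, divided by $\sigma$, have empirical distribution exactly $\mu$.

Let $\mathcal S$ consist of polynomially many independent batches. The events $\{yf(x)\le z\}$ are halfspaces in the vector $(y,yx)$, so their VC dimension is polynomial. Apply uniform convergence to each of the $Q^2$ positions in a batch. For an unsatisfiable formula, with probability at least $0.99$ every $f$ then satisfies $\Phi(\mu_f^\sigma)\ge\Phi^0(\mu)-\varepsilon/2$. As in Section 6.2, an algorithm achieving $\Phi^0(\mu)-\varepsilon$ would decide satisfiability with bounded error. ■

## 7. Conclusions

We determined how much of a good margin distribution an efficient boosting algorithm can recover. The answer is the efficient value (3). It gives the worst-case optimal relaxation of the linear program of Wang et al. (2011): compare margins in the convex order rather than example by example, and then resample the votes. Unless P = NP, no polynomial-time booster, convex or not, has a better general guarantee in terms of the margin distribution of a competing classifier.

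The results have three limits. They concern the worst case, so non-convex boosters may still do better under specific noise models or on real data, and we report no experiments. They concern algorithms that output voting classifiers. Finally, the constants in Algorithm 1 are exponential in a power of $1/\eta$, although for a given cost function and surrogate, Corollary 7 requires only one convex minimization followed by resampling.

A natural next step is to test whether the equilibrium $r_\Lambda$ of Corollary 9 predicts the relative performance of boosting algorithms better than the Emargin does.
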